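\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PB}{P^{\mathrm{B}}}
\newcommand{\Pt}{\widetilde{P}}

\title{The possible spectral gaps of Multiple-try Metropolis\\ as the number of candidates varies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the spectral gap of Multiple-try Metropolis depends on the number $n$ of conditionally i.i.d.\ candidates, when the target, the proposal kernel and the positive weight function are held fixed. Caprio, Power and Wang showed that the gap divided by $n$ is non-increasing. We prove an inequality in the opposite direction, without moment or regularity conditions: from $n=2$ onwards, and up to a constant factor, the gap cannot fall faster than a binomial tail. In particular, a spectral gap for one $n\ge2$ implies a spectral gap for every $n$. Up to universal constants there is no third constraint: every sequence in $[0,1]$ obeying the two inequalities is the sequence of gaps of a locally balanced sampler on an interval. For the semi-ideal chain, which uses no shadow samples, the first inequality is the only constraint. Finally, for globally balanced weights, a standard Gaussian target and a fixed Gaussian random walk proposal, we show that the gap has exact order $2^{-n}$.
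\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on a Polish space $\mathsf E$, other than a point mass, and let $q$ be a Markov kernel on $\mathsf E$. The Metropolis--Hastings algorithm turns $q$ into a $\pi$-reversible chain by accepting a candidate $y$ drawn from $q(x,\cdot)$ with probability $\min\{1,r(x,y)\}$, where
\[
r(x,y):=\frac{\pi(\dif y)\,q(y,\dif x)}{\pi(\dif x)\,q(x,\dif y)}
\]
is understood as in \cite{tierney}. Multiple-try Metropolis \cite{liu} draws $n$ candidates, which can be evaluated in parallel, and chooses among them with a measurable weight function $w:\mathsf E^2\to(0,\infty)$. A user with more processors is then led to ask what a larger $n$ can do to the rate of convergence.

Caprio, Power and Wang \cite{cpw} bounded the possible gain. Writing $P_n$ for the Multiple-try kernel and $\gamma$ for the right spectral gap, their Proposition~9 gives
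\begin{equation}\label{eq:cpw}
\frac{\gamma(P_{n+1})}{n+1}\le\frac{\gamma(P_n)}{n},\qquad n\ge1.
\end{equation}
They also showed that a loss is possible: for a common choice of weights and a Gaussian target, $\gamma(P_n)\to0$. This leaves open how large the loss can be, whether the gap can vanish when, say, a tenth candidate is added, and whether it can recover after a fall. We answer these questions by determining, up to universal constants, all the sequences $(\gamma(P_n))_{n\ge1}$ that occur. Throughout, $\pi$, $q$ and $w$ do not change with $n$.

\subsection{Multiple-try kernels and their gap sequences}

One step of $P_n$ from $x$ is as follows.
\begin{enumerate}
\item Draw $Y_1,\dots,Y_n$ independently from $q(x,\cdot)$, and set $\Sigma:=\sum_{i=1}^n w(x,Y_i)$.
\item Select $Y=Y_i$ with probability $w(x,Y_i)/\Sigma$.
\item Draw \emph{shadow samples} $Z_2,\dots,Z_n$ independently from $q(Y,\cdot)$, and set $\Sigma':=w(Y,x)+\sum_{i=2}^n w(Y,Z_i)$.
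\item Move to $Y$ with probability $\min\{1,R\}$, and otherwise stay at $x$, where
\begin{equation}\label{eq:R}
R:=r(x,Y)\cdot\frac{w(Y,x)}{w(x,Y)}\cdot\frac{\Sigma}{\Sigma'}.
\end{equation}
\end{enumerate}
The analysis in \cite{cpw} relates $P_n$ to two Metropolis--Hastings kernels. The \emph{semi-ideal} kernel $\Pt_n$ takes the law of $Y$ in step~2 as its proposal. The \emph{ideal} kernel $P_\infty$ has proposal $\varpi(x,y)\,q(x,\dif y)$, where
\[
\varpi(x,y):=\frac{w(x,y)}{(qw)(x)},\qquad (qw)(x):=\int q(x,\dif y)\,w(x,y),
\]
whenever this integral is finite. Theorem~1 of \cite{cpw} compares $P_n$ with $P_\infty$, by way of $\Pt_n$, in terms of the moments $M_\varpi(s):=(\pi\otimes q)(\varpi^s)$. The inequality \eqref{eq:cpw} is proved there for $\Pt_n$ as well. Note that $P_1=\Pt_1$ is the plain Metropolis--Hastings kernel.

Our results involve the probability of at most one success in $n$ independent trials,
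\[
B_n(p):=(1-p)^n+np(1-p)^{n-1},\qquad p\in[0,1].
\]
For $n\ge2$, this is a decreasing bijection of $[0,1]$.

\begin{definition}[Admissible sequence]
A sequence $(g_n)_{n\ge1}$ in $[0,1]$ is admissible if
\begin{itemize}
\item[\textup{(A1)}] $g_n/n$ is non-increasing in $n\ge1$, and
\item[\textup{(A2)}] $B_n^{-1}(g_n)$ is non-increasing in $n\ge2$.
\end{itemize}
\end{definition}

Condition (A1) is \eqref{eq:cpw}. Condition (A2) says that once the sequence lies on or above a curve $n\mapsto B_n(p)$, it never passes below that curve. Our first result is that every Multiple-try chain obeys both conditions, up to constants.

\begin{theorem}[Lower bound]\label{thm:lower}
For any $\pi$, $q$ and $w$, there is an admissible sequence $(g_n)$ such that
\[
2g_n\le\gamma(P_n)\le4g_n\qquad\text{for all }n\ge1.
\]
Moreover, for $2\le m<n$, $p\in(0,1)$ and any mean-zero $f\in\mathrm L^2(\pi)$, the Dirichlet forms satisfy
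\begin{equation}\label{eq:reverse}
\D(P_m,f)\le\frac{2m(m-1)}{n(n-1)(1-p)^{n-m}}\cdot\D(P_n,f)+4B_m(p)\cdot\pi(f^2).
\end{equation}
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:barker} and Proposition~\ref{prop:crossing}, with $g_n:=\gamma(\PB_n)/2$ for the kernel $\PB_n$ of Section~\ref{sec:comparison}.
\end{proof}

\begin{corollary}\label{cor:floor}
For any $\pi$, $q$ and $w$, and $2\le m<n$,
\begin{equation}\label{eq:power}
\gamma(P_n)\ge2\left(\frac{\gamma(P_m)}{4m}\right)^{\frac{n-1}{m-1}}.
\end{equation}
The numbers $\gamma(P_n)$, $n\ge2$, are either all positive or all zero. In the first case, $\gamma(P_n)^{1/n}$ converges to a limit in $(0,1]$.
\end{corollary}
\begin{proof}
Put $p_n:=B_n^{-1}(g_n)$, so that $(1-p_n)^{n-1}\le g_n\le n(1-p_n)^{n-1}$. By (A2),
\[
g_n\ge(1-p_m)^{n-1}\ge(g_m/m)^{(n-1)/(m-1)},
\]
which gives \eqref{eq:power}. The dichotomy follows from \eqref{eq:cpw} and \eqref{eq:power}. Finally, $g_n^{1/n}\to1-\lim p_n\ge1-p_2$, and $p_2<1$ if $g_2>0$.
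\end{proof}

Thus the existence of a spectral gap can always be decided at $n=2$. Our second result shows that \eqref{eq:cpw} and the first assertion of Theorem~\ref{thm:lower} can together be improved only in their constants. This remains true for symmetric proposals, for the locally balanced weights studied in \cite{gagnon,chang,cpw}, and under all the moment conditions of \cite{cpw}.

\begin{theorem}[Every admissible sequence occurs]\label{thm:realise}
Let $(g_n)$ be admissible. There exist a bounded interval $\mathsf E\subset\mathbb R$, a positive probability density $\pi$ and a symmetric proposal density $q$ on $\mathsf E$ such that, with $w(x,y)=\sqrt{\pi(y)/\pi(x)}$,
\[
g_n/10\le\gamma(P_n)\le2g_n\qquad\text{for all }n\ge1.
\]
In the same example, $M_\varpi(s)<\infty$ for all $s\in\mathbb R$, $\gamma(P_\infty)\ge1/10$, and $\gamma(\Pt_n)\ge\min\{1,ng_1\}/10$ for all $n$.
\end{theorem}
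\begin{proof}
This follows from Proposition~\ref{prop:assembly}(i) and Lemmas~\ref{lem:reduction} and~\ref{lem:moments}.
\end{proof}

\begin{example}
The sequence $1,0,0,\dots$ is admissible. In the resulting example, the Metropolis--Hastings kernel, the ideal kernel and all the semi-ideal kernels have gap at least $1/10$, while $\gamma(P_n)=0$ for every $n\ge2$. The shadow samples alone destroy the gap. In particular, finiteness of all moments of $\varpi$ does not allow the remainder term in \cite[Theorem~1]{cpw} to be dropped.
\end{example}

\begin{example}
For each $p$, the sequence given by $g_1=1$ and $g_n=B_n(p)$ is admissible. Letting $p\to1$ shows that the exponent in \eqref{eq:power} is optimal for every pair $m<n$.
\end{example}

\begin{example}
Let $\omega_n\downarrow0$. Start from $g_1=g_2=1/2$ and alternate two phases. In the first, keep $B_n^{-1}(g_n)$ constant until $g_n\le e^{-n\omega_n}/2$. In the second, put $g_{n+1}=\min\{1/2,(n+1)g_n/n\}$ until the value $1/2$ is reached. Each phase ends, and the sequence is admissible because $B_{n+1}\le B_n$. We obtain one sampler with $\gamma(P_n)\ge1/20$ for infinitely many $n$, and $\gamma(P_n)\le e^{-n\omega_n}$ for infinitely many $n$. By Corollary~\ref{cor:floor}, no sampler does this with a positive constant in place of $\omega_n$.
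\end{example}

The semi-ideal kernel always has at least the gap of $P_n$. One might therefore expect it to satisfy a version of (A2), but it does not.

\begin{theorem}[Semi-ideal gaps]\label{thm:semi}
Let $(g_n)$ be any sequence in $[0,1]$ satisfying \textup{(A1)}. There exist a positive probability density $\pi$ and a symmetric proposal density $q$ on a bounded interval such that, with $w(x,y)=\sqrt{\pi(y)/\pi(x)}$, all moments $M_\varpi(s)$ are finite and
\[
g_n/10\le\gamma(\Pt_n)\le2g_n\qquad\text{for all }n\ge1.
\]
\end{theorem}
\begin{proof}
This follows from Proposition~\ref{prop:assembly}(ii) and Lemmas~\ref{lem:reduction} and~\ref{lem:moments}.
\end{proof}

For instance, $\Pt_n$ may have a gap for $n\le9$ and none for $n\ge10$.

The samplers above are built for the purpose. Our last result shows that exponential decay, the fastest allowed by Corollary~\ref{cor:floor}, also occurs in a standard setting. It gives the rate in \cite[Proposition~17]{cpw}.

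\begin{theorem}[Globally balanced weights]\label{thm:gaussian}
Let $\pi=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^d$, $q(x,\cdot)=\mathcal N(x,\sigma^2\mathrm{Id})$ with $\sigma>0$, and $w(x,y)=\pi(y)/\pi(x)$. There is $n_0=n_0(d,\sigma)$ such that
\[
\tfrac16\cdot2^{-n}\le\gamma(P_n)\le2\cdot2^{-n}\qquad\text{for all }n\ge n_0.
\]
The upper bound holds for all $n\ge1$.
\end{theorem}
\begin{proof}
See Propositions~\ref{prop:gbupper} and~\ref{prop:gblower}.
\end{proof}

\subsection{Related work}

The closest work is \cite{cpw}, from which we take the semi-ideal kernel, the inequality \eqref{eq:cpw} and the use of Dirichlet forms to compare these chains. Pozza and Zanella \cite{pozza} bound the gain over a single proposal by a factor of $n$ for a wider class of algorithms. They also prove a polylogarithmic bound on the gain for Gaussian random walks on smooth, strongly log-concave targets. These are upper bounds on the gap, whereas Theorem~\ref{thm:lower} bounds it from below. Chang et al.\ \cite{chang} obtain a linear gain in model selection problems. The harm done by additional candidates under globally balanced weights was described by Martino and Louzada \cite{martino} and analysed by Gagnon, Maire and Zanella \cite{gagnon}. The upper bound in Theorem~\ref{thm:gaussian} quantifies the mechanism they identified.

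More is known about the dependence on $n$ for special proposals. With state-independent proposals and weights $\pi/q$, exact rates are given in \cite{yang,bertholom}. In that setting geometric ergodicity is equivalent to boundedness of $\pi/q$, and so does not depend on $n$ \cite{bertholom}. For the related iterated importance resampling chain, Laitinen and Vihola \cite{laitinen} show that the asymptotic variance is decreasing and convex in the number of proposals. Carigi et al.\ \cite{carigi} prove a gap uniform in $n$ for Multiple-try Crank--Nicolson chains with bounded Lipschitz log-likelihoods. We know of no earlier lower bound on $\gamma(P_n)$ in terms of $\gamma(P_m)$, $m<n$, that holds for all targets, proposals and weights.

Three ingredients of our proof are classical. They are the comparison of the Metropolis rule with Barker's rule \cite{barker,latuszynski}, the representation of weighted selection as a race of exponential clocks (see \cite{maddison}), and the argument of the Neyman--Pearson lemma.

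\subsection{Dirichlet forms and spectral gaps}

We write $\|\cdot\|$ for the norm of $\mathrm L^2(\pi)$, and $\mathrm L^2_0(\pi)$ for the subspace of mean-zero functions. For a $\pi$-reversible kernel $P$,
\[
\D(P,f):=\frac12\int\pi(\dif x)P(x,\dif y)\,(f(x)-f(y))^2,\qquad
\gamma(P):=\inf_{f\in\mathrm L^2_0(\pi),\ \|f\|=1}\D(P,f).
\]
Always $0\le\D(P,f)\le2\|f\|^2$. The lazy kernel $(P+\mathrm{Id})/2$ has norm $1-\gamma(P)/2$ on $\mathrm L^2_0(\pi)$, so $\gamma(P)$ determines its rate of convergence. Testing with a centred indicator function gives
\begin{equation}\label{eq:set}
\gamma(P)\le\frac{\sup_{x\in A}P(x,A^c)}{1-\pi(A)}\qquad\text{whenever }0<\pi(A)<1.
\end{equation}
For lower bounds in the examples, we use an elementary form of the drift argument.

\begin{lemma}[Drift to a fixed measure]\label{lem:drift}
Let $P$ be $\pi$-reversible, let $\nu$ be a probability measure with bounded density with respect to $\pi$, and let $Q_0$ be a sub-Markov kernel with $\pi Q_0\le\pi/100$. Put $Q(x,\cdot):=Q_0(x,\cdot)+(1-Q_0(x,\mathsf E))\,\nu$. If $P(x,\cdot)\ge a\,Q(x,\cdot)$ for some $a\ge0$ and all $x$, then $\gamma(P)\ge2a/5$.
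\end{lemma}
\begin{proof}
Take $f\in\mathrm L^2_0(\pi)$ and $\bar f:=f-\nu(f)$, so that $\|\bar f\|\ge\|f\|$. Then $Q\bar f=Q_0\bar f$ and $\|Q_0\bar f\|^2\le\pi Q_0(\bar f^2)\le\|\bar f\|^2/100$. By the triangle and Jensen inequalities,
\[
a\left(\tfrac9{10}\right)^2\|f\|^2\le a\,\|\bar f-Q\bar f\|^2\le a\int\pi(\dif x)Q(x,\dif y)(f(x)-f(y))^2\le2\,\D(P,f).\qedhere
\]
\end{proof}

\section{Comparison across numbers of candidates}\label{sec:comparison}

This section proves the results behind Theorem~\ref{thm:lower}. Formulae for the transition kernels are collected in Appendix~\ref{app:kernels}.

\subsection{A mixture representation}

Let $\PB_n$ be the kernel obtained from $P_n$ by accepting with Barker's probability $R/(1+R)$ in step~4. This change costs at most a factor of two.

\begin{lemma}\label{lem:barker}
The kernel $\PB_n$ is $\pi$-reversible, and for every $f\in\mathrm L^2(\pi)$,
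\[
\D(\PB_n,f)\le\D(P_n,f)\le2\,\D(\PB_n,f).
\]
Moreover, $\D(\PB_n,f)/n$ is non-increasing in $n\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kernels}.
\end{proof}

Under Barker's rule the candidates and the shadow samples enter through a single sum of i.i.d.\ terms, and the dependence on $n$ can be separated out. For $n\ge2$, let
\[
b_n(u):=n(n-1)\,u\,(1-u)^{n-2},\qquad u\in(0,1),
\]
be the $\mathrm{Beta}(2,n-1)$ density. Differentiation shows that $B_n(p)=\int_p^1b_n(u)\,\dif u$.

\begin{proposition}\label{prop:mixture}
There is a measurable family $(K_u)_{0<u<1}$ of $\pi$-reversible Markov kernels, depending on $\pi$, $q$ and $w$ but not on $n$, such that
\[
\PB_n=\int_0^1K_u\,b_n(u)\,\dif u\qquad\text{for all }n\ge2.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mixture}.
\end{proof}

The representation does not cover $n=1$, which explains the special role of that value in our results.

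\subsection{Comparison of the mixtures}

The densities $b_n$ have monotone likelihood ratios. This limits how quickly the integral of a bounded function against $b_n$ can decrease.

\begin{proposition}\label{prop:crossing}
Let $2\le m<n$, $p\in(0,1)$ and $\kappa:=b_m(p)/b_n(p)$. For all $f\in\mathrm L^2_0(\pi)$,
\begin{equation}\label{eq:crossing}
\D(\PB_m,f)-2B_m(p)\|f\|^2\le\kappa\cdot\left\{\D(\PB_n,f)-2B_n(p)\|f\|^2\right\}.
\end{equation}
Consequently, the sequence $(\D(\PB_n,f)/2)_{n\ge1}$ is admissible when $\|f\|=1$, and so is $(\gamma(\PB_n)/2)_{n\ge1}$.
\end{proposition}
\begin{proof}
The ratio $b_m/b_n$ is increasing, so $b_m-\kappa b_n$ is negative on $(0,p)$ and positive on $(p,1)$. Since $0\le\D(K_u,f)\le2\|f\|^2$, Proposition~\ref{prop:mixture} gives
\begin{align*}
\D(\PB_m,f)-\kappa\,\D(\PB_n,f)&=\int_0^1\D(K_u,f)\,(b_m(u)-\kappa b_n(u))\,\dif u\\
&\le2\|f\|^2\,(B_m(p)-\kappa B_n(p)),
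\end{align*}
which is \eqref{eq:crossing}. For $\|f\|=1$ we deduce that
\[
\D(\PB_m,f)/2\ge B_m(p)\quad\Longrightarrow\quad\D(\PB_n,f)/2\ge B_n(p).
\]
The implication extends to $p=0$ by continuity and is trivial for $p=1$. Its validity for all $p$ is (A2), and (A1) is part of Lemma~\ref{lem:barker}. Both the implication and (A1) are preserved by taking the infimum over $f$.
\end{proof}

\begin{remark}
Since the proposition holds for each $f$, it also transfers weak Poincar\'e inequalities in the sense of \cite{alpw}. Let $\|f\|_{\rm osc}$ denote the essential oscillation, and suppose that
\[
\|f\|^2\le s\,\D(P_m,f)+c\,s^{-\alpha}\|f\|_{\rm osc}^2\qquad\text{for all }s>0,\ f\in\mathrm L^2_0(\pi),
\]
with $m\ge2$ and $\alpha>0$. Then every $P_n$ with $n>m$ satisfies such an inequality, with exponent $\alpha':=\alpha(m-1)/(n-1)$. Indeed, take $\|f\|_{\rm osc}=1$ and put $V:=\|f\|^2$. Choosing $cs^{-\alpha}=V/2$ gives $\D(P_m,f)/V\ge c'V^{1/\alpha}$. The argument for \eqref{eq:power}, applied to $f/\|f\|$, then gives $\D(P_n,f)/V\ge c''V^{1/\alpha'}$, where $c',c''>0$ do not depend on $f$. Hence, for each $s$, either $V\le s\,\D(P_n,f)$ or $V\le(c''s)^{-\alpha'}$.
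\end{remark}

\section{Chains attaining the bounds}\label{sec:examples}

We treat locally balanced weights first, and then globally balanced weights.

\subsection{Locally balanced weights}

Let $q$ have a symmetric Lebesgue density, let $\pi\propto h^2$, and let $w(x,y)=h(y)/h(x)$. The ratio \eqref{eq:R} becomes $R=\Sigma/\Sigma'$. Our state space consists of a base $I_0:=[0,1)$, on which $h=1$, and countably many \emph{traps} laid end to end to its right. Each trap imposes the required upper bound at one value of $n$, while respecting the required lower bound at every value.

\paragraph{The traps.}
A trap has parameters $\eps\in(0,1/2]$, $\eta,\delta\in(0,1)$ and $\ell>0$, and two functions $\tau,\chi:[0,1)\to[0,1]$. It consists of three half-open intervals $I_1,I_2,I_3$, of lengths $\ell$, $\delta\ell$ and $\delta^2\ell/(1-\eps)$. We label the points of $I_2$ affinely as $y_u$, $u\in[0,1)$. The following table defines $h$ and $q$. A candidate is uniform on the named interval unless a density is specified.

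\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|p{9cm}|}
\hline
\textbf{State} & $h$ & \textbf{Candidate}\\ \hline
$x\in I_3$ & $\eta^8$ & In $I_0$ with probability $\eps$; otherwise in $I_2$.\\
$y_u\in I_2$ & $\eta^{4+\tau(u)}$ & In $I_3$ with probability $\delta$; in $I_0$ with probability $(1-\delta)\chi(u)$; otherwise in $I_1$.\\
$z\in I_1$ & $\eta^2$ & In $I_2$, with density $(1-\delta)(1-\chi(u))/\ell$ at $y_u$ (total mass at most $\delta$); otherwise in $I_0$.\\ \hline
\end{tabular}
\end{center}

We use two instances of this scheme, and one degenerate variant.
\begin{itemize}
\item A \emph{sloped trap} with parameter $p\in[0,1]$ has $\tau(u)=u$, $\chi(u)=(p-u)_+/(1-u)$ and $\delta=\eta^{\eps}$.
\item A \emph{level trap} with cut-off $N\ge2$ has $\tau\equiv\chi\equiv1$ and $\delta=\eta^{6/(N-3/2)}$.
\item A \emph{plain trap} is a single interval $I_3$ with $h=\eta^8$. Its candidates are uniform on $I_0$ with probability $\eps$, and uniform on $I_3$ otherwise.
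\end{itemize}
We always take $\eta$ so small that $\eta^3\le\eps/200$ and $\delta\le1/2$, and we require the traps to have total length at most $1/8$.

From $I_0$, the proposal has density $q(x,I_0)$ at each point $x$ of each trap. The remaining mass, at least $7/8$, is uniform on $I_0$. The density $q$ is then symmetric. For example, it equals $(1-\eps)/(\delta\ell)$ in both directions between $I_3$ and $I_2$.

\paragraph{Escape probabilities.}
For a given trap and kernel $P$, write $e(P):=P(x,I_3^c)$, where $x\in I_3$. Let $e_*(P)$ be the infimum of $e(P)$ over all traps. These numbers determine the gap up to constants.

\begin{lemma}\label{lem:reduction}
Let $P$ be $P_n$ or $\Pt_n$ with $n\ge1$, or let $P=P_\infty$ and $n=\infty$. For each trap, $e(P)$ does not depend on $x$, on the length of the trap or on the other traps, and
\begin{equation}\label{eq:direct}
e(P)\ge\tfrac14\min\{1,2n\eps\}.
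\end{equation}
Furthermore,
\[
\tfrac25\min\{\tfrac12,e_*(P)\}\le\gamma(P)\le\tfrac87\,e_*(P).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

In a sloped trap, a candidate $y_u$ loses the selection to any candidate with a smaller label, and it is rejected if a shadow sample reaches $I_0$. The function $\chi$ is chosen so that one further candidate in $I_2$ and one further shadow sample interfere with limiting probability $\max\{u,p\}$. This produces the curve $B_n(p)$. The semi-ideal chain instead uses the mean of $1/\Sigma'$, which can be dominated by the rare event that every shadow sample returns to $I_3$. In a level trap, that event ceases to matter at exactly $n=N$.

\begin{lemma}\label{lem:escape}
Fix $\eps$, together with $p$ or $N$ as appropriate.
\begin{enumerate}
\item[\textup{(i)}] In a sloped trap, $e(\Pt_n)=1$ whenever $n\eps\le1$. In particular $e(P_1)=1$. For each $n\ge2$,
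\[
\lim_{\eta\to0}e(P_n)=1-(1-\eps)^n+(1-\eps)^nB_n(p)\in[B_n(p),\,B_n(p)+n\eps].
\]
\item[\textup{(ii)}] In a level trap, $e(\Pt_n)=1$ for all $n<N$ once $\eta$ is small enough, and $\limsup_{\eta\to0}e(\Pt_N)\le N\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:escape}.
\end{proof}

\paragraph{Choice of parameters.}
We now match the traps to a given sequence.

\begin{proposition}\label{prop:assembly}
Let $(g_n)$ be a sequence in $[0,1]$.
\begin{enumerate}
\item[\textup{(i)}] If $(g_n)$ is admissible, there is a countable family of traps such that, for all $n\ge1$,
\[
\tfrac14g_n\le e_*(P_n)\le\tfrac74g_n,\qquad e_*(\Pt_n)\ge\tfrac14\min\{1,ng_1\},\qquad e_*(P_\infty)\ge\tfrac14.
\]
\item[\textup{(ii)}] If $(g_n)$ satisfies \textup{(A1)}, there is a countable family of traps such that $\tfrac14g_n\le e_*(\Pt_n)\le\tfrac74g_n$ for all $n\ge1$.
\end{enumerate}
\end{proposition}
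\begin{proof}
Use one trap for each pair of integers $N,j\ge1$, with
\[
g_{N,j}:=\max\{g_N,1/j\},\qquad\eps:=g_{N,j}/(2N).
\]
For $n\ge N$, \eqref{eq:direct} and (A1) show that both $e(P_n)$ and $e(\Pt_n)$ are at least $\frac14\min\{1,ng_N/N\}\ge g_n/4$. For $N=1$ we take a plain trap, for which $e(P_1)\le\eps\le g_{1,j}$.

(i) For $N\ge2$ take a sloped trap with $p=B_N^{-1}(g_N)$. By (A2), $B_n(p)\ge g_n$ for $2\le n<N$. Also $B_N(p)+N\eps\le\frac32g_{N,j}$. By Lemma~\ref{lem:escape}(i), we can choose $\eta$ so that the finitely many conditions
\[
e(P_n)\ge g_n/4\quad(1\le n<N),\qquad e(P_N)\le\tfrac74\,g_{N,j}
\]
all hold. Taking the infimum over $(N,j)$ gives the bounds on $e_*(P_n)$. In every sloped trap $e(\Pt_n)\ge1/4$, by Lemma~\ref{lem:escape}(i) if $n\eps\le1$ and by \eqref{eq:direct} otherwise. The bound for $\Pt_n$ in plain traps, and the bound for $P_\infty$ in all traps, follow from \eqref{eq:direct}.

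(ii) For $N\ge2$ take a level trap with cut-off $N$. By Lemma~\ref{lem:escape}(ii), we can choose $\eta$ so that $e(\Pt_n)=1$ for $n<N$ and $e(\Pt_N)\le g_{N,j}$. Again take the infimum over $(N,j)$.
\end{proof}

The lengths of the traps are still free, and we use them to control the moments.

\begin{lemma}\label{lem:moments}
Enumerate the traps by $k\ge1$, write $\eta_k$ for their parameters $\eta$, and give trap $k$ total length $L_k:=2^{-k-3}e^{-1/\eta_k}$. Then $\sum_kL_k\le1/8$, and $M_\varpi(s)<\infty$ for all $s\in\mathbb R$.
\end{lemma}
\begin{proof}
The bound on the total length is immediate. We have $\varpi(x,y)=h(y)/\int q(x,\dif z)h(z)$, which lies in $[1,8/7]$ if $x,y\in I_0$. If $q(x,y)>0$ and one of $x,y$ belongs to trap $k$, then $\varpi(x,y)\in[\eta_k^8,\eta_k^{-8}]$. Such pairs have mass at most $2L_k$ under $\pi\otimes q$, because $q$ is symmetric and the density of $\pi$ is at most one. Therefore
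\[
M_\varpi(s)\le(8/7)^{|s|}+\sup_{0<\eta<1}e^{-1/\eta}\eta^{-8|s|}<\infty.\qedhere
\]
\end{proof}

\subsection{Globally balanced weights}

Throughout this subsection, $\pi$, $q$ and $w$ are as in Theorem~\ref{thm:gaussian}. The ratio \eqref{eq:R} is now
\begin{equation}\label{eq:gbR}
R=\frac{\sum_{i=1}^n\pi(Y_i)}{\pi(x)+\sum_{i=2}^n\pi(Z_i)}.
\end{equation}
Far from the origin, a single shadow sample that moves inwards is enough to cause a rejection. This gives the upper bound.

\begin{proposition}\label{prop:gbupper}
For every $n\ge1$, $\gamma(P_n)\le2^{1-n}$.
\end{proposition}
\begin{proof}
By the selection rule, $\sum_i\pi(Y_i)/\pi(Y)$ has mean $n$ for every $x$, so it is bounded in probability. Write $Z_i=Y+\sigma G_i$ with $G_i$ standard Gaussian, and $\xi_i:=-\langle G_i,Y\rangle/|Y|$. Then
\begin{equation}\label{eq:shadow}
\pi(Z_i)/\pi(Y)=\exp\left(\sigma|Y|\xi_i-\sigma^2|G_i|^2/2\right).
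\end{equation}
The pairs $(\xi_i,|G_i|)$ are i.i.d.\ and independent of $Y$, their law does not depend on $x$, and $\xi_i\sim\mathcal N(0,1)$. As $|x|\to\infty$, $|Y|\to\infty$ in probability. Hence $R\to0$ in probability on the event that some $\xi_i$ is positive. The complement of this event has probability $2^{1-n}$, so $\limsup_{|x|\to\infty}P_n(x,\{x\}^c)\le2^{1-n}$. Apply \eqref{eq:set} with $A=\{|x|>\rho\}$ and let $\rho\to\infty$.
\end{proof}

For the lower bound, we first check that inward moves are nowhere much harder to accept than they are at infinity.

\begin{lemma}\label{lem:accept}
Conditionally on the selection of a point $y$ with $|y|\le|x|$, the move is accepted with probability at least $0.44\cdot2^{-n}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:accept}.
\end{proof}

\begin{proposition}\label{prop:gblower}
For all $n\ge n_0(d,\sigma)$, $\gamma(P_n)\ge2^{-n}/6$.
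\end{proposition}
\begin{proof}
See Appendix~\ref{app:gblower}.
\end{proof}

\section{Conclusions}

For a fixed target, proposal kernel and weight function, two conditions describe the spectral gaps of Multiple-try Metropolis up to universal constants. The gap grows at most linearly in the number of candidates, as shown in \cite{cpw}, and from two candidates onwards it falls no faster than a binomial tail. A gap at $n=2$ therefore guarantees one at every $n$. Its size may nevertheless oscillate indefinitely, even when the ideal and semi-ideal chains have gaps bounded away from zero and the importance weights have all moments. General results that say more about its dependence on $n$ will need further assumptions on the sampler.

Our results do not cover correlated candidates, or a step size that is retuned as $n$ grows. In addition, the examples of Theorems~\ref{thm:realise} and~\ref{thm:semi} use discontinuous densities and proposals designed together with the target. Which admissible sequences occur for Gaussian random walk proposals remains open.

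\begin{thebibliography}{99}
\bibitem{alpw} C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50 (2022), 3592--3618.
\bibitem{barker} A.~A.~Barker. Monte Carlo calculations of the radial distribution functions for a proton--electron plasma. \emph{Aust. J. Phys.} 18 (1965), 119--133.
\bibitem{bertholom} F.~Bertholom, R.~Douc and F.~Roueff. Theoretical comparison of independent-based samplers. arXiv:2612.35556 (2026).
\bibitem{cpw} R.~Caprio, S.~Power and A.~Q.~Wang. Analysis of Multiple-try Metropolis via Poincar\'e inequalities. arXiv:2504.18409 (2025).
\bibitem{carigi} G.~Carigi, N.~E.~Glatt-Holtz, C.~F.~Mondaini and G.~Senn. On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466 (2026).
\bibitem{chang} H.~Chang, C.~Lee, Z.~T.~Luo, H.~Sang and Q.~Zhou. Rapidly mixing multiple-try Metropolis algorithms for model selection problems. \emph{Adv. Neural Inf. Process. Syst.} 35 (2022), 25842--25855.
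\bibitem{gagnon} P.~Gagnon, F.~Maire and G.~Zanella. Improving multiple-try Metropolis with local balancing. \emph{J. Mach. Learn. Res.} 24(248) (2023), 1--59.
\bibitem{laitinen} P.~Laitinen and M.~Vihola. Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220 (2025).
\bibitem{latuszynski} K.~{\L}atuszy\'nski and G.~O.~Roberts. CLTs and asymptotic variance of time-sampled Markov chains. \emph{Methodol. Comput. Appl. Probab.} 15 (2013), 237--247.
\bibitem{liu} J.~S.~Liu, F.~Liang and W.~H.~Wong. The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.} 95 (2000), 121--134.
\bibitem{maddison} C.~J.~Maddison. A Poisson process model for Monte Carlo. In \emph{Perturbations, Optimization, and Statistics}, MIT Press, 2016.
\bibitem{martino} L.~Martino and F.~Louzada. Issues in the multiple try Metropolis mixing. \emph{Comput. Statist.} 32 (2017), 239--252.
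\bibitem{pozza} F.~Pozza and G.~Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174 (2024).
\bibitem{tierney} L.~Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8 (1998), 1--9.
\bibitem{yang} X.~Yang and J.~S.~Liu. Convergence rate of multiple-try Metropolis independent sampler. \emph{Stat. Comput.} 33 (2023), 79.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:comparison}}

\subsection{Transition kernels and proof of Lemma~\ref{lem:barker}}\label{app:kernels}

Write $\pi(\dif x)q(x,\dif y)=\mu(x,y)\Lambda(\dif x,\dif y)$, where $\Lambda$ is a symmetric $\sigma$-finite measure and $\mu$ is finite. One can always take for $\Lambda$ the sum of $\pi\otimes q$ and its transpose. For a pair $(x,y)$, abbreviate
\[
\mu=\mu(x,y),\quad\mu'=\mu(y,x),\quad w=w(x,y),\quad w'=w(y,x).
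\]
Then $r(x,y)=\mu'/\mu$ when $\mu\mu'>0$. On all other pairs the move is rejected, and the densities below are defined to be zero.

Conditionally on $Y_1=y$, the sums that decide whether $Y_1$ is selected and accepted are
\begin{equation}\label{eq:sums}
\Sigma=w+\sum_{i=2}^nw(x,Y_i),\qquad\Sigma'=w'+\sum_{i=2}^nw(y,Z_i),
\end{equation}
where the $Y_i\sim q(x,\cdot)$ and $Z_i\sim q(y,\cdot)$ are all independent. The selection probability is $w/\Sigma$. By exchangeability of the candidates, the accepted moves of $P_n$, $\Pt_n$ and $\PB_n$ have law $q(x,\dif y)F(x,y)/\mu(x,y)$, where $F$ is, respectively,
\begin{align*}
F_n&=n\,\E\left[\min\left\{\frac{\mu w}{\Sigma},\frac{\mu'w'}{\Sigma'}\right\}\right],\\
\widetilde F_n&=n\min\left\{\E\left[\frac{\mu w}{\Sigma}\right],\E\left[\frac{\mu'w'}{\Sigma'}\right]\right\},\\
F_n^{\rm B}&=n\,\E\left[\left(\frac{\Sigma}{\mu w}+\frac{\Sigma'}{\mu'w'}\right)^{-1}\right].
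\end{align*}
Each $F$ is symmetric in $(x,y)$. So each kernel is $\pi$-reversible, with Dirichlet form $\frac12\int F(x,y)(f(x)-f(y))^2\,\dif\Lambda$. Pointwise,
\[
F_n^{\rm B}\le F_n\le2F_n^{\rm B},\qquad F_n\le\widetilde F_n.
\]
Finally, as in the proof of \eqref{eq:cpw} in \cite{cpw}, $F_n^{\rm B}/n$ is non-increasing because $\Sigma$ and $\Sigma'$ increase with $n$. \qed

\subsection{Proof of Proposition~\ref{prop:mixture}}\label{app:mixture}

Let $L_x(s):=\int q(x,\dif z)\,e^{-sw(x,z)}$. Since $0<w<\infty$, this function decreases from $1$ to $0$. It is continuously differentiable on $(0,\infty)$, with
\[
-L_x'(s)=\int q(x,\dif z)\,w(x,z)\,e^{-sw(x,z)}.
\]
For a pair with $\mu\mu'>0$, define
\[
\phi(x,y,t):=L_x\left(\frac{t}{\mu w}\right)L_y\left(\frac{t}{\mu'w'}\right),\qquad t>0,
\]
which is symmetric in $(x,y)$. The identity $1/a=\int_0^\infty e^{-ta}\,\dif t$ and the independence in \eqref{eq:sums} give
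\[
F_n^{\rm B}(x,y)=\int_0^\infty e^{-t/\mu-t/\mu'}\,n\,\phi(x,y,t)^{n-1}\,\dif t.
\]
For $n\ge2$ and $\phi\in[0,1]$, we have $n\phi^{n-1}=\int_0^1u^{-1}\one\{\phi>1-u\}\,b_n(u)\,\dif u$. Hence $F_n^{\rm B}=\int_0^1k_u\,b_n(u)\,\dif u$, where
\[
k_u(x,y):=\frac1u\int_0^\infty e^{-t/\mu-t/\mu'}\,\one\{\phi(x,y,t)>1-u\}\,\dif t.
\]

We claim that $q(x,\dif y)k_u(x,y)/\mu(x,y)$ has mass at most one for every $x$. Bound $e^{-t/\mu'}$ and $L_y$ by one, and substitute $t=\mu ws$. By Tonelli's theorem,
\begin{align*}
\int q(x,\dif y)\frac{k_u(x,y)}{\mu(x,y)}
&\le\frac1u\int_0^\infty\one\{L_x(s)>1-u\}\int q(x,\dif y)\,w(x,y)e^{-sw(x,y)}\,\dif s\\
&=\frac1u\int_0^\infty\one\{L_x(s)>1-u\}\,(-L_x'(s))\,\dif s=1.
\end{align*}
Let $K_u(x,\cdot)$ be this measure, with the missing mass placed at $x$. It is $\pi$-reversible because $k_u$ is symmetric. The Markov kernels $\PB_n$ and $\int_0^1K_u\,b_n(u)\,\dif u$ agree off the diagonal, and so they are equal. \qed

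\section{Proofs for Section~\ref{sec:examples}}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Here $\mu w=\mu'w'$. With the sums \eqref{eq:sums}, the accepted moves are therefore given by
\begin{equation}\label{eq:lb}
\begin{aligned}
P_n(x,\dif y)&=q(x,\dif y)\,n\,w(x,y)\,\E[1/\max\{\Sigma,\Sigma'\}],\\
\Pt_n(x,\dif y)&=q(x,\dif y)\,n\,w(x,y)\min\{\E[1/\Sigma],\E[1/\Sigma']\},\\
P_\infty(x,\dif y)&=q(x,\dif y)\,w(x,y)/\max\{(qw)(x),(qw)(y)\}.
\end{aligned}
\end{equation}
In this proof $P(x,\cdot)$ counts accepted moves only. Recall that $\Pt_n\ge P_n$ on such moves. The function $h$ and the law $q(y,\cdot)$ are constant on each of $I_0$, $I_1$ and $I_3$, and $q$ is symmetric. It follows that $P(x,\cdot)$ has constant density on $I_0$ and on each $I_1$, and that $e(P)$ does not depend on $x\in I_3$.

\paragraph{Moves from $I_3$.}
All weights out of $I_3$ are at least one, and all weights out of $I_0$ are at most one. So a selected move from $I_3$ to $I_0$ is accepted by all three kernels. Moves to $I_2$ involve only the laws of the weights out of $I_3$ and $I_2$. Thus $e(P)$ depends neither on the length of the trap nor on the other traps.

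From $x\in I_3$, a candidate in $I_0$ has weight $\eta^{-8}$, and any other has weight at most $\eta^{-4}$. Jensen's inequality and $\eta^4\le\eps$ give
\[
P_n(x,I_0)\ge\frac{n\eps}{1+(n-1)(\eps+\eta^4)}\ge\frac{n\eps}{1+2n\eps}\ge\frac14\min\{1,2n\eps\}.
\]
Similarly $P_\infty(x,I_0)\ge\eps/(\eps+\eta^4)\ge1/2$. This proves \eqref{eq:direct}, and in particular $e(P)\ge\eps/2$.

\paragraph{Moves from other states.}
Suppose that a set $D$ and a number $b>0$ have three properties: the weights from $x$ into $D$ are at least $b$, the other weights out of $x$ are at most $b$, and all weights out of $D$ are at most $b$. We claim that
\begin{equation}\label{eq:free}
P(x,D)\ge q(x,D).
\end{equation}
If $k$ of the $n$ candidates fall in $D$, with total weight $W\ge kb$, then $\Sigma\le W+(n-k)b$. When one of these $k$ is selected, also $\Sigma'\le nb\le W+(n-k)b$. So the conditional probability of an accepted move into $D$ is at least
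\[
\frac{W}{W+(n-k)b}\ge\frac kn.
\]
Taking expectations proves \eqref{eq:free} for $P_n$, and hence for $\Pt_n$. For $P_\infty$, put $W:=\int_Dq(x,\dif y)w(x,y)\ge b\,q(x,D)$. For $y\in D$, both $(qw)(x)$ and $(qw)(y)$ are at most $W+(1-q(x,D))b$, and the same bound follows.

For $x\in I_0\cup I_1$, the three properties hold with $D=I_0$ and $b=1$. For $x\in I_2$, they hold with $D=I_0\cup I_1$ and $b=\eta^{-2}$. In both cases $P(x,D)\ge q(x,D)\ge1/2$.

\paragraph{The spectral gap.}
Let $Q(x,\cdot)$ be $P(x,\cdot)$ conditioned on the set $D$ just given, or on $I_3^c$ if $x\in I_3$. Then $P\ge\min\{1/2,e_*(P)\}\,Q$. Let $\nu$ be uniform on $I_0$, and let $Q_0(x,\cdot)$ be the restriction of $Q(x,\cdot)$ to $I_0^c$. Then $Q$ has the form required in Lemma~\ref{lem:drift}.

Within each trap, $Q_0$ carries mass only from $I_2$ to $I_1$ and from $I_3$ to $I_2$. On $I_1$, uniformity gives
\[
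\pi Q_0\le\frac{\pi(I_2)}{\pi(I_1)}\,\pi\le\eta^4\pi\le\pi/100.
\]
For $x\in I_3$ and $y\in I_2$, we have $P(x,\dif y)\le q(x,\dif y)w(x,y)$ by \eqref{eq:lb}, because $\Sigma\ge n$ and $(qw)(x)\ge1$. Also $h(x)^2w(x,y)\le\eta^3h(y)^2$. Integrating over $x$ and using the symmetry of $q$, we find that on $I_2$
\[
\pi Q_0\le\frac{\eta^3}{e(P)}\,\pi\le\frac{2\eta^3}{\eps}\,\pi\le\pi/100.
\]
Lemma~\ref{lem:drift} gives the lower bound on $\gamma(P)$. The upper bound is \eqref{eq:set} with $A=I_3$, since $\pi(I_3)\le1/8$. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

Fix $x\in I_3$. In both kinds of trap, every candidate lies outside $I_3$, and a selected candidate in $I_0$ is accepted.

(i) Let $y\in I_2$ and $n\eps\le1$. With probability $\delta^{n-1}\ge\eta$, all the $Z_i$ in \eqref{eq:sums} fall in $I_3$, and then $\Sigma'\le n\eta^3$. Thus
\[
\E[1/\Sigma']\ge\eta^{-2}/n\ge1/n\ge\E[1/\Sigma].
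\]
The semi-ideal chain accepts every proposal, so $e(\Pt_n)=1$.

Now fix $n\ge2$ and consider $P_n$ as $\eta\to0$, so that also $\delta\to0$. With probability $1-(1-\eps)^n$ some candidate lies in $I_0$. In that case a candidate in $I_0$ is selected with probability at least $1-n\eta^4$.

Otherwise the labels of the candidates are i.i.d.\ uniform. Their minimum $U$ has density $n(1-u)^{n-1}$, is almost surely attained only once, and almost surely lies in $(0,1)$. Since $w(x,y_u)=\eta^{-(4-u)}$, the point $y_U$ is selected with conditional probability tending to one, and
\[
\eta^{-(4-U)}\le\Sigma\le n\,\eta^{-(4-U)}.
\]
If a shadow sample from $y_U$ falls in $I_0$, then $\Sigma'\ge\eta^{-(4+U)}$ and $\Sigma/\Sigma'\le n\eta^{2U}\to0$. If none does, then $\Sigma'\le n\eta^{-(2+U)}$ and $\Sigma/\Sigma'\ge\eta^{-2(1-U)}/n\to\infty$. Given the labels, the acceptance probability therefore tends to $(1-\chi(U))^{n-1}$. Since $(1-u)(1-\chi(u))=1-\max\{u,p\}$,
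\[
\E\left[(1-\chi(U))^{n-1}\right]=\int_0^1n\,(1-\max\{u,p\})^{n-1}\,\dif u=B_n(p).
\]
Bounded convergence gives the stated limit.

(ii) For $y\in I_2$ we have $w=\eta^{-3}$ and $w'=\eta^3$. Each $Z_i$ has weight $\eta^3$ with probability $\delta$, and weight $\eta^{-5}$ otherwise. Hence
\[
0\le\E[w/\Sigma']-\frac{\delta^{n-1}\eta^{-6}}{n}\le\eta^2,\qquad\delta^{n-1}\eta^{-6}=\eta^{6(n-N+1/2)/(N-3/2)}.
\]
If $n<N$, then $\E[w/\Sigma']\to\infty$ while $\E[w/\Sigma]\le1$, so every proposal is accepted for small $\eta$. If $n=N$, then $\E[w/\Sigma']\to0$, and \eqref{eq:lb} gives $e(\Pt_N)\le N\eps+N\,\E[w/\Sigma']\to N\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:accept}}\label{app:accept}

Put $s:=\sigma|y|$. By \eqref{eq:gbR}, \eqref{eq:shadow} and $\pi(x)\le\pi(y)$, the acceptance probability is at least
\begin{equation}\label{eq:laplace}
\E\left[\frac1{1+\sum_{i=2}^ne^{s\xi_i}}\right]=\int_0^\infty e^{-t}\,\E\left[\exp(-te^{s\xi})\right]^{n-1}\dif t,
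\end{equation}
where $\xi$ and the $\xi_i$ are independent standard normal variables.

We show that $\E[\exp(-te^{s\xi})]\ge1/2$ for $t\le1/4$. This is clear if $s=0$. Otherwise let $\psi$ be the density of $s\xi$, which is even and decreasing on $[0,\infty)$. Using $\exp(-e/4)\ge1/2$ and $1-e^{-a}\le a$, we obtain
\begin{align*}
\E\left[\exp(-te^{s\xi})\right]-\tfrac12
&=\int_0^\infty\left\{\exp(-te^v)-1+\exp(-te^{-v})\right\}\psi(v)\,\dif v\\
&\ge\int_0^\infty\left\{\tfrac12\one\{v\le1\}-\tfrac14e^{-v}\right\}\psi(v)\,\dif v.
\end{align*}
The last expression in braces is positive on $[0,1]$ and negative on $(1,\infty)$. Replacing $\psi(v)$ by $\psi(1)$ therefore decreases the integral, and leaves $\psi(1)/4>0$.

It follows that \eqref{eq:laplace} is at least $(1-e^{-1/4})\,2^{1-n}\ge0.44\cdot2^{-n}$. \qed

\subsection{Proof of Proposition~\ref{prop:gblower}}\label{app:gblower}

We apply Lemma~\ref{lem:drift} with $a:=\frac5{12}\cdot2^{-n}$ and with $\nu$ uniform on the unit ball. Let $\rho:=n^{1/3}$ and $D_x:=\{y:|y|\le|x|-1\}$. Throughout, $n$ is large enough in terms of $d$ and $\sigma$, and in particular $\rho\ge3$.

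Suppose first that $|x|>\rho$. Each candidate falls in the unit ball centred at $x-3x/|x|$ with a probability $c_0=c_0(d,\sigma)>0$. Such a candidate has norm at most $|x|-2$, so its weight is at least $e^{|x|-3/2}$ times that of any point outside $D_x$. Hence
\[
\mathbb P(Y\notin D_x)\le(1-c_0)^n+n\,e^{3/2-\rho}\le0.01.
\]
Let $Q_0(x,\cdot)$ be the law of $Y$ conditioned on $D_x$. Lemma~\ref{lem:accept} gives
\[
P_n(x,\cdot)\ge0.99\cdot0.44\cdot2^{-n}\,Q_0(x,\cdot)\ge a\,Q_0(x,\cdot).
\]

For $|x|\le\rho$, set $Q_0(x,\cdot):=0$. Both the numerator and the denominator in \eqref{eq:gbR} are at most $n\pi(0)$. The formula for $F_n$ in Appendix~\ref{app:kernels} then gives
\[
P_n(x,\dif y)\ge q(x,\dif y)\,\frac{\pi(y)}{\pi(0)}\ge c_1\exp\left(-\frac{(\rho+1)^2}{2\sigma^2}\right)\nu(\dif y)\ge a\,\nu(\dif y),
\]
where $c_1=c_1(d,\sigma)>0$ and the last step uses $\rho^2=o(n)$.

Finally, $Q_0(x,\dif y)\le2n\,q(x,\dif y)\,\one\{|x|>\rho,\ y\in D_x\}$, and on this set $\pi(x)\le e^{1/2-\rho}\pi(y)$. By the symmetry of $q$,
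\[
\pi Q_0\le2n\,e^{1/2-\rho}\,\pi\le\pi/100.
\]
Lemma~\ref{lem:drift} yields $\gamma(P_n)\ge2a/5=2^{-n}/6$. \qed

\end{document}
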